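# How many pieces can the efficient set have? – exponential and dimension-free bounds for three-moments portfolio choice

Claude

*Autonomous unpublished manuscript*

**Abstract**

With $n$ risky assets, a riskless one and unrestricted short sales, we ask how many connected pieces the mean-variance-skewness efficient set can have in the region of positive mean and skewness. For $n\ge 10$, the largest number lies between $\frac n4\,2^{n/2}$ and $2^{n-1}$. The lower bound is reached with any prescribed non-zero vector of mean excess returns and any non-singular covariance matrix. The same bounds hold for the largest number of isolated maximum skewness portfolios, that is, of isolated best rank-one approximations of a symmetric tensor of order three. At a finite precision $\varepsilon$, the number of assets drops out. If no portfolio has a coefficient of skewness above one, only $O(\varepsilon^{-1/2})$ gaps have depth at least $\varepsilon$, and $O(\varepsilon^{-1/2})$ funds span the efficient set to within $\varepsilon$. Both orders are sharp. The exact base of the exponential growth is left open.

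*JEL classification:* C61; C63; G11

*Keywords:* Cubic forms; Efficient set; Fund separation; Portfolio choice; Skewness.

## 1. Introduction

Much of the appeal of mean-variance analysis comes from a frontier that does not grow more complicated with the market. Given a riskless asset, it is a half-line spanned by one risky fund. After Ingersoll (1975) and Kraus and Litzenberger (1976) brought skewness into the theory, it became natural to ask how much of this simplicity survives. Athayde and Flôres (2001) showed that the three-moments efficient set is a cone, determined by a single isovariance curve. Their simulations suggested that the cone can break into two pieces, and they closed by calling for a better knowledge of the patterns of multiple local optima. Briec et al. (2007) and Kerstens et al. (2011) developed ways of computing and displaying three-moments frontiers. Mencía and Sentana (2009) obtained a closed form and three-fund separation for location-scale mixtures of normals.

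In this paper we determine, up to a constant factor in the exponent, how fragmented the efficient set can be in the region of positive mean and skewness. Theorem 1 shows that for $n\ge10$ the largest number of pieces is between $\frac n4 2^{n/2}$ and $2^{n-1}$. Eleven assets can produce 165 pieces, and thirty-one can produce more than 490,000. Means and covariances give no warning of this, since the lower bound is reached whatever they are, on an open set of co-skewness matrices. By contrast, $n$ independent skewed assets produce at most $n$ pieces.

Behind this result is a question of independent interest: how many global maxima can a cubic form have on the sphere? The generic number of complex stationary directions is $2^n-1$ (Cartwright and Sturmfels, 2013), and all can be real (Kozhasov, 2018). These results do not say how many are maxima. A Gaussian cubic form has about $1.013^n$ local maxima in expectation (Auffinger et al., 2013), but they are not tied. The reduction of Nesterov (2003) yields forms with $2^{c\sqrt n}$ global maxima, and Ivanova and Hildebrand (2021) study the cases $n=2,3$. We know of no earlier construction with exponentially many isolated global maxima. In finance, Galluccio et al. (1998) found exponentially many locally optimal portfolios under a non-linear margin constraint. Here there is no such constraint, and the pieces we count are globally efficient.

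Theorem 2 describes what remains at a finite precision $\varepsilon$, when coefficients of skewness are bounded by one. The number of gaps of depth at least $\varepsilon$, and the number of funds needed to span the efficient set to within $\varepsilon$, both have worst-case order exactly $\varepsilon^{-1/2}$, uniformly in $n$. The bound on funds adapts the classical approximation of convex curves (Dudley, 1974). Mairal and Yu (2012) found a similar contrast between exact and approximate solution paths for the Lasso.

Section two sets up the notation and states a counting lemma. Section three constructs the maximum skewness portfolios, and section four works out two examples. The theorems are proved in section five, and section six concludes.

## 2. Preliminaries: notation and counting

### 2.1 The isovariance curve

We keep the notation of Athayde and Flôres (2001). There are $n\ge2$ risky assets, with mean excess returns $x\neq0$, positive definite covariance matrix $M_2$ and co-skewness matrix $M_3$. A portfolio is any $\alpha\in\mathbb R^n$, the balance being held in the riskless asset. Its mean, variance and skewness are $\alpha'x$, $\alpha'M_2\alpha$ and $\alpha'M_3(\alpha\otimes\alpha)$.

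A portfolio is *efficient* if no other is at least as good in all three moments and better in one. High mean, low variance and high skewness are preferred. By the *efficient set* we mean the set of triples (mean, standard deviation, cubic root of skewness) of the efficient portfolios with positive mean and positive skewness. Its connected components are its *pieces*.

Put
$$u=M_2^{1/2}\alpha,\qquad A_0=x'M_2^{-1}x,\qquad e=M_2^{-1/2}x/\sqrt{A_0}.$$
The three moments become $\sqrt{A_0}\,e'u$, $|u|^2$ and $f(u)$, where $f$ is a cubic form. The unit vector $e$ is the Markowitz portfolio.

The number $\|f\|=\max_{|u|=1}f(u)$ is the largest coefficient of skewness in the market. As $f$ is odd, it also bounds $|f|$ on the sphere. A unit vector attaining it is a *maximum skewness portfolio*. These vectors correspond to the best symmetric rank-one approximations of the tensor of $f$.

The upper isovariance curve is
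$$S(t)=\max\{f(u):|u|=1,\ e'u=t\},\qquad -1\le t\le1 .$$
Equivalently, for $0\le\theta\le\pi$,
$$S(\cos\theta)=\max_{v\perp e,\ |v|=1}\varphi_v(\theta),\qquad \varphi_v(\theta)=f(e\cos\theta+v\sin\theta),\tag{1}$$
which shows that $S$ is continuous. Define
$$E=\{t\in(0,1]:\ S(t)>0,\ \text{ and } S(t')<S(t)\text{ for all }t'\in(t,1]\}.$$

**Proposition 1:**

i) Given $x\ne0$ and $M_2$, every pair $(f,e)$ arises, up to an orthogonal change of co-ordinates, from a bounded vector of returns with these means and covariances.

ii) The pieces of the efficient set correspond one to one to the connected components of $E$.

**Proof:** For i), change co-ordinates so that $e=M_2^{-1/2}x/\sqrt{A_0}$. Cubes of linear forms span the cubic forms, so $f(u)=\sum_j(b_j'u)^3$ for some vectors $b_j$. Take $\delta>0$ so small that $B=I-\delta\sum_j b_jb_j'$ is positive definite.

Let the $\xi_j$ be independent centred two-valued variables with variance $\delta$ and third moment $1$. Their values $a>0>-b$ are found from $ab=\delta$ and $a-b=1/\delta$. Let $\zeta$ be an independent vector of independent symmetric signs. Then $Y=\sum_j\xi_jb_j+B^{1/2}\zeta$ has covariance $I$, and $u'Y$ has third moment $f(u)$. The excess returns $x+M_2^{1/2}Y$ are as required.

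For ii), let $u$ be a unit vector with $t=e'u>0$ and $f(u)>0$. If $w$ dominates $u$, so does $w/|w|$. Hence $u$ is efficient exactly when $f(u)=S(t)$ and $t\in E$. Domination is preserved by positive scaling. The efficient set is therefore the image of $E\times(0,\infty)$ under the homeomorphism
$$(t,\lambda)\mapsto\lambda\,\big(\sqrt{A_0}\,t,\ 1,\ S(t)^{1/3}\big).\qquad\square$$

Suppose that $s>0$ and that $S$ is positive somewhere on $[s,1]$. We write $a(s)$ for the largest point at which $S$ attains its maximum on $[s,1]$. Directly from the definition of $E$,
$$a(s)\text{ is the smallest point of }E\cap[s,1].\tag{2}$$

A *gap* is a component of $(0,1]\setminus E$ with points of $E$ on both sides.

### 2.2 A counting result

The upper bounds must also cover markets with degenerate stationary points. The following lemma is stated so that it does.

**Counting Lemma:** Let $f$ be a cubic form in $n\ge4$ variables, and let $U_1,\dots,U_N$ be disjoint open subsets of the unit sphere. Suppose that each $U_i$ contains a point where $f$ is strictly larger than anywhere on the boundary of $U_i$. Then $N\le2^{n-1}$.

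**Proof:** See the Appendix.

## 3. Maximum skewness portfolios

Let $n=2m$ and group the weights in pairs, as complex numbers $z_1,\dots,z_m$. Consider
$$f(z)=\operatorname{Re}\big(z_1^2\bar z_2+z_2^2\bar z_3+\dots+z_{m-1}^2\bar z_m+z_m^2z_1\big).\tag{3}$$
Only neighbouring pairs of assets have non-zero co-skewnesses. The form is a twisted real part of the Klein cubic
$$K(r)=\sum_{j=1}^m r_j^2r_{j+1},$$
with indices taken modulo $m$. The smoothness and the large cyclic symmetry group of the Klein cubic are classical (see González-Aguilera and Liendo, 2011). What we need is that every one of the phase symmetries moves the maximisers.

**Proposition 2:** Let $n\ge10$ and $m=\lfloor n/2\rfloor$. There is a cubic form in $n$ variables whose maximum skewness portfolios are finite in number and at least $m(2^m+1)$. For even $n$, (3) is such a form. For odd $n$, the form can be chosen so that all these portfolios have the same positive first co-ordinate.

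**Proof:** Take $n=2m$ first, and write $z_j=r_je^{i\theta_j}$ with $r_j\ge0$. Then $f(z)\le K(r)$, with equality when all phases vanish. So $\|f\|$ equals the maximum $\kappa$ of $K$ on the unit sphere of $\mathbb R^m$. Let $\mathcal R$ be the set of non-negative maximisers of $K$ there. It is not empty, because taking absolute values does not decrease $K$.

*No co-ordinate vanishes.* The first order conditions at $r\in\mathcal R$ are
$$r_{j-1}^2+2r_jr_{j+1}=3\kappa\,r_j,\qquad j=1,\dots,m.\tag{4}$$
If $r_j=0$ then $r_{j-1}=0$, and going round the cycle gives $r=0$. Hence all $r_j$ are positive.

*The set $\mathcal R$ is finite.* We first check that $\nabla K$ vanishes in $\mathbb C^m$ only at the origin. Suppose that $y_{j-1}^2+2y_jy_{j+1}=0$ for all $j$, and put $\omega_j=y_j^2y_{j+1}$. Multiplying the $j$-th equation by $y_j$ gives $\omega_{j-1}=-2\omega_j$, so all $\omega_j$ vanish. Multiplying it by $y_{j-1}^2$ then gives $y_{j-1}^4=0$.

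By homogeneity, $|\nabla K(y)|\ge c|y|^2$ on $\mathbb C^m$ for some $c>0$. The complex solutions of (4) thus form a bounded affine algebraic set, and such a set is finite.

*The set $\mathcal R$ has at least $m$ elements.* It is invariant under cyclic shifts, so it suffices to show that no $r\in\mathcal R$ has a period $d<m$ dividing $m$. Suppose one has, and put $\pi_j=(m/d)r_j^2$. This is a probability vector on the cycle of length $d$. By the Cauchy-Schwarz inequality,
$$\kappa^2\le\sum_{j=1}^m r_j^2r_{j+1}^2=\frac dm\sum_{j\bmod d}\pi_j\pi_{j+1}.$$
For $d=1,2,3$ the last sum is at most $1/d$, which gives $\kappa^2\le1/m\le1/5$. For $d\ge4$ the cycle has no triangle, and the sum over the edges of a triangle-free graph is at most $1/4$ (Motzkin and Straus, 1965). This gives $\kappa^2\le1/8$. However, the vector $(4,5,3,1,0,\dots,0)$ shows that
$$\kappa^2\ge\frac{164^2}{51^3}=\frac{26896}{132651}>\frac15 ,$$
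a contradiction.

*The phases.* A point $z$ maximises $f$ exactly when $r\in\mathcal R$ and every term of (3) equals its modulus. All these moduli are positive, so the second condition reads
$$\theta_{j+1}\equiv2\theta_j\quad(j<m),\qquad 2\theta_m+\theta_1\equiv0\pmod{2\pi}.$$
Equivalently, $\theta_j\equiv2^{j-1}\theta_1$ and $(2^m+1)\theta_1\equiv0$. There are $2^m+1$ solutions. The number of maximisers is therefore $(2^m+1)|\mathcal R|$, which settles the even case.

*Odd $n$.* For any $\kappa>0$, consider
$$h_\kappa(w,q)=wq^2+\kappa q^3\qquad\text{on }\ w^2+q^2=1,\ q\ge0.\tag{5}$$
A maximiser has $q>0$ and $w\ge0$. With $(w,q)=(\cos\theta,\sin\theta)$, the derivative is $q^3(2\cot^2\theta+3\kappa\cot\theta-1)$. The quadratic factor has exactly one non-negative root, which is positive and simple. So $h_\kappa$ has a unique maximiser $(w_0,q_0)$. It is non-degenerate and both its co-ordinates are positive.

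Now take the form $w|z|^2+f(z)$ on $\mathbb R\times\mathbb C^m$, with $\kappa=\|f\|$. It is at most $h_\kappa(w,|z|)$. Its maximisers are precisely the points $(w_0,q_0z^*)$, where $z^*$ maximises $f$. $\square$

## 4. Examples and further insights

We begin with independent assets, the case worked out by Athayde and Flôres (2001). Here $f=\sum_i\gamma_iu_i^3$, and we suppose that all $\gamma_i\neq0$.

At a stationary point on the sphere, $3\gamma_iu_i^2=\lambda u_i$ with $\lambda=3f(u)\ne0$. The matrix $D^2f-\lambda I$ is diagonal, with entry $\lambda$ where $u_i\neq0$ and $-\lambda$ elsewhere. All stationary points are thus non-degenerate. One with $\lambda>0$ is a local maximum only if it holds a single asset. Although there are $2^n-1$ stationary directions, exactly $n$ local maxima have positive skewness. By non-degeneracy, the same is true of every nearby cubic form. Counting the solutions of the first order conditions can therefore say little about the number of maxima.

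The second example has fewer maxima than (3), for a given number of assets, but controls the valleys between them. As in Nesterov (2003), sign vectors are encoded as maxima by using the products of pairs of variables as additional assets. From now on, $c$ and $C$ denote positive absolute constants, which may change from line to line.

**Proposition 3:** For each $k\ge2$ there are a market with $n=1+k(k+1)/2$ assets and $\|f\|=1$, and a number $h\in[c2^{-k},C2^{-k}]$, with the following property. Let $H=\{\pm h,\pm3h,\dots,\pm(2^k-1)h\}$. Then $H\subset[-1,1]$, $S=1$ on $H$, and
$$S(t)\le1-c\,\operatorname{dist}(t,H)^2\qquad\text{for all }t\in[-1,1].$$

**Proof:** Let $(w_0,q_0)$ be the maximiser of (5) for $\kappa=1$, and let $\mu$ be the maximum value. Put $p_j=p_0(2/3)^j$ for $j=0,\dots,k$, normalised to have sum one, so that $p_0>1/3$.

The portfolios will be the pairs $u=(w,X)$, where $X$ is a symmetric matrix indexed by $0,\dots,k$ and
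$$X_{jj}=p_jq_0w/w_0\quad\text{for all }j.\tag{6}$$
Set $|u|^2=w^2+\|X\|^2$, with $\|X\|^2=\operatorname{tr}X^2$. This Euclidean space has dimension $n$. Define
$$f(u)=\frac{w\operatorname{tr}X^2+\operatorname{tr}X^3}{\mu},\qquad \ell(u)=\sum_{j=1}^kb_jX_{0j},\qquad b_j=2^{-j}p_j^{-1/2}.$$
The norm of the functional $\ell$ satisfies $\|\ell\|^2=\frac12\sum_j b_j^2\in[\frac18,\frac9{10}]$. Define $e$ by $e'u=\ell(u)/\|\ell\|$, and put $h=q_0\sqrt{p_0}\,2^{-k}/\|\ell\|$.

For signs $\sigma_0=1$ and $\sigma_1,\dots,\sigma_k=\pm1$, let $v^\sigma_j=\sigma_j\sqrt{p_j}$. The point $u^\sigma=(w_0,q_0v^\sigma v^{\sigma\prime})$ satisfies (6), has unit norm and has $f(u^\sigma)=1$. Moreover, $e'u^\sigma=2^kh\sum_{j\ge1}\sigma_j2^{-j}$, and these values fill $H$.

Now let $u$ be any unit vector. Put $q=\|X\|$, and let $v$ be a unit eigenvector for the largest eigenvalue $\lambda$ of $X$, with $v_0\ge0$. We have $\operatorname{tr}X^3\le\lambda q^2$ and $\|X-qvv'\|^2=2q(q-\lambda)$. Therefore
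$$\mu\,(1-f(u))\ \ge\ \big[\mu-h_1(w,q)\big]+\tfrac12\,q\,\|X-qvv'\|^2 .$$
Both terms are non-negative, so $\|f\|=1$. Write $\rho^2=1-f(u)$.

The maximum of $h_1$ is unique and non-degenerate, so the bracket is at least $c\,[(w-w_0)^2+(q-q_0)^2]$. It follows that
$$|w-w_0|+\|X-q_0vv'\|\le C\rho.\tag{7}$$
For $q\ge q_0/2$ this uses both terms. For $q<q_0/2$ it is trivial, since then $\rho\ge c$.

Put $d_j=v_j^2-p_j$. Comparing diagonals in (6) and (7) gives $|d|\le C\rho$. Let $\sigma_j$ be the sign of $v_j$, with zero counted as positive. Then $|v_j-v_j^\sigma|\le|d_j|/\sqrt{p_j}$, and hence
$$\Big|\sum_{j\ge1}b_j\big(v_0v_j-v_0^\sigma v_j^\sigma\big)\Big|\le C|d_0|+\sum_{j\ge1}\frac{2^{-j}}{p_j}|d_j|\le C\rho ,$$
because $2^{-j}/p_j\le3(3/4)^j$. Together with (7), this gives $|e'u-e'u^\sigma|\le C\rho$, which is the required inequality. $\square$

## 5. The efficient frontier

### 5.1 The number of pieces

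Among tied maximum skewness portfolios, only those with the highest mean can be efficient. A small change in $M_3$ turns the ties into separate pieces.

**Proposition 4:** Suppose that $\kappa=\|f\|>0$, and that the points of $(0,1]$ where $S=\kappa$ are exactly $t_1<\dots<t_N$. Choose $s_i\in(t_{i-1},t_i)$, with $t_0=0$. For all small $\eta>0$, the market with skewness
$$g(u)=f(u)-\eta\,(e'u)|u|^2$$
has at least $N$ pieces, and $s_2,\dots,s_N$ lie in different gaps. The same holds for all cubic forms close enough to $g$.

**Proof:** The curve of $g$ is $S_g(t)=S(t)-\eta t$. If $\eta$ is smaller than $\kappa$ and than each $\kappa-S(s_i)$, then
$$S_g(t_i)>0,\qquad S_g(t_i)-S_g(s_i)\ge\kappa-S(s_i)-\eta>0.\tag{8}$$
For $i<N$ we also have
$$S_g(t_i)=\kappa-\eta t_i>\kappa-\eta s_{i+1}\ge\max_{[s_{i+1},1]}S_g .$$
So in the new market $s_i\notin E$, while $a(s_i)$ is a point of $E$ lying above $s_i$ and, for $i<N$, below $s_{i+1}$. This gives the pieces and the gaps.

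A change of norm $\delta$ in the cubic form moves the curve by at most $\delta$. The finitely many strict inequalities just used therefore persist. $\square$

We can now prove the main result.

**Theorem 1:**

i) For $n\ge4$, the efficient set of every market has at most $2^{n-1}$ pieces, and every market has at most $2^{n-1}$ isolated maximum skewness portfolios.

ii) Let $n\ge10$ and $m=\lfloor n/2\rfloor$, and fix any $x\neq0$ and any positive definite $M_2$. For some $M_3$ there are at least $m(2^m+1)$ maximum skewness portfolios, all isolated. For a non-empty open set of co-skewness matrices $M_3$, the number of pieces is at least $m(2^m+1)/2$ if $n$ is even, and at least $m(2^m+1)$ if $n$ is odd. Each of these numbers is at least $\frac n4\,2^{n/2}$.

**Proof:** For i), the bound on isolated maximisers follows by applying the Counting Lemma to small disjoint balls around them.

Suppose next that $E$ has at least $N\ge2$ components. Choose
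$$t_1<s_1<t_2<\dots<s_{N-1}<t_N,\qquad t_i\in E,\quad s_i\notin E.$$
Put $a_1=t_1$ and $a_{i+1}=a(s_i)$. By (2), $a_{i+1}\in E\cap(s_i,t_{i+1}]$. We have $S(a_{i+1})\ge S(s_i)$ by the definition of $a(s_i)$, and $S(a_i)>S(s_i)$ because $a_i\in E$.

For small $\eta>0$, the function $S(t)+\eta t$ is thus strictly larger at $a_i$ than at the neighbouring levels $s_{i-1}$ and $s_i$, whenever these exist. It is the curve of the cubic form $f+\eta(e'u)|u|^2$. This form satisfies the hypothesis of the Counting Lemma on the zones
$$U_i=\{u:\ |u|=1,\ s_{i-1}<e'u<s_i\},\qquad s_0=-\infty,\quad s_N=+\infty .$$
Hence $N\le2^{n-1}$.

For ii), take the form of Proposition 2. Outside a finite union of hyperplanes, every unit vector $e$ gives distinct non-zero values of $e'u$ on its maximisers. If $n$ is even, replacing $e$ by $-e$ if necessary makes at least half of these values positive. If $n$ is odd, choosing $e$ close to the first co-ordinate vector makes all of them positive.

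Proposition 4 now gives an open set of cubic forms with the stated number of pieces. Proposition 1 realises them, and the original form, with the given $x$ and $M_2$. Finally, $m2^m/2=\frac n42^{n/2}$ for even $n$, and $m2^m=\frac{n-1}{2\sqrt2}\,2^{n/2}\ge\frac n42^{n/2}$ for odd $n$. $\square$

The proof of i) finds, in each zone, a local maximum with positive value of a form arbitrarily close to $f$. By the first example of section four, independent assets with non-zero skewnesses therefore give at most $n$ pieces.

Multiplying $M_3$ by a positive constant leaves $E$ unchanged. The fragmentation in ii) thus occurs in markets whose coefficients of skewness are all arbitrarily small.

### 5.2 Gaps and funds at finite precision

Theorem 1 counts all gaps, however shallow. To measure them, suppose that $\|f\|\le1$. A market with any other bound is reduced to this case by rescaling $f$ and $\varepsilon$.

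A gap is *$\varepsilon$-deep* if it contains a level $s$ with $S(t)\ge S(s)+\varepsilon$ for some $t>s$. The best portfolio at level $s$ then forgoes at least $\varepsilon$ in skewness to one with the same variance and a higher mean.

A linear space $W$ of risky portfolios *$\varepsilon$-spans* the efficient set if, for every efficient unit vector $u$ with positive mean and skewness, some $w\in W$ has
$$|w|\le1,\qquad e'w\ge e'u,\qquad f(w)\ge f(u)-\varepsilon .$$

**Theorem 2:**

i) Let $\varepsilon>0$. In every market with $\|f\|\le1$, whatever the number of assets, at most $1+4/\sqrt\varepsilon$ gaps are $\varepsilon$-deep.

ii) In every such market there is a list of at most $1+11/\sqrt\varepsilon$ funds with the following property. Every unit-variance portfolio is matched in mean and variance, with a loss of at most $\varepsilon$ in skewness, by a combination of the riskless asset, the Markowitz portfolio and one fund of the list. In particular, a space of dimension at most $2+11/\sqrt\varepsilon$ $\varepsilon$-spans the efficient set.

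iii) Both orders are sharp. For every small $\varepsilon>0$, some market with $\|f\|\le1$ and at most $C\log^2(1/\varepsilon)$ assets has at least $c/\sqrt\varepsilon$ gaps that are $\varepsilon$-deep. In another market with $\|f\|\le1$, every $\varepsilon$-spanning space has dimension at least $c/\sqrt\varepsilon$.

**Proof:** Each $\varphi_v$ in (1) is a trigonometric polynomial of degree at most three, bounded by one. Bernstein's inequality gives
$$|\varphi_v'|\le3,\qquad|\varphi_v''|\le9.\tag{9}$$

*Part i).* Let $s_1<\dots<s_N$ witness the depth of $N$ different gaps, and put $a_i=a(s_i)$. Then $S(a_i)\ge S(s_i)+\varepsilon$. For $i<N$, (2) gives $s_i<a_i<s_{i+1}$, so $a_i$ is an interior local maximum of $S$.

Write $a_i=\cos\theta_i$, and let $v$ attain the maximum in (1) at $\theta_i$. Then $\varphi_v$ has a local maximum there. By (9),
$$S(\cos\theta)\ge\varphi_v(\theta)\ge S(a_i)-\tfrac92(\theta-\theta_i)^2 .$$
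The angles corresponding to $s_i$ and $a_i$ thus differ by at least $\sqrt{2\varepsilon}/3$. These $N-1$ intervals of angles are disjoint and lie in $[0,\pi/2]$. Hence $N-1\le3\pi/(2\sqrt{2\varepsilon})<4/\sqrt\varepsilon$.

*Part ii).* By (9), each function $\varphi_v(\theta)+\frac92\theta^2$ is convex on $[0,\pi]$. So is their maximum, $\Psi(\theta)=S(\cos\theta)+\frac92\theta^2$. For each $\theta$ choose a maximiser $v(\theta)$ in (1), and put
$$\beta(\theta)=\varphi_{v(\theta)}'(\theta)+9\theta,\qquad\chi(\theta)=\beta(\theta)+9\theta .$$
Then $\beta(\theta)$ is a subgradient of $\Psi$ at $\theta$. For any two angles $\theta$ and $\tau$,
$$\begin{aligned}S(\cos\theta)-\varphi_{v(\tau)}(\theta)&\le\Psi(\theta)-\Psi(\tau)-\beta(\tau)(\theta-\tau)\\&\le\big(\beta(\theta)-\beta(\tau)\big)(\theta-\tau)\ \le\ \tfrac1{36}\big(\chi(\theta)-\chi(\tau)\big)^2 .\end{aligned}$$
The first step uses the convexity of $\varphi_{v(\tau)}(\theta)+\frac92\theta^2$, the second the subgradient at $\theta$, and the last the inequality $36ab\le(a+9b)^2$.

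The values of $\chi$ lie in $[-3,3+18\pi]$. Cover this range by at most $1+11/\sqrt\varepsilon$ intervals of length $6\sqrt\varepsilon$. For each interval that $\chi$ meets, choose one $\tau$ with $\chi(\tau)$ in it, and put $v(\tau)$ on the list. A unit vector with $e'u=\cos\theta$ is then matched by $e\cos\theta+v(\tau)\sin\theta$, where $\chi(\tau)$ and $\chi(\theta)$ lie in the same interval.

*Part iii), gaps.* Apply Proposition 4 to the market of Proposition 3. Here $N=2^{k-1}$ and $t_i=(2i-1)h$. Take $s_1=h/2$, and $s_i=(2i-2)h$ for $i\ge2$. By (8), for small $\eta$ there are $2^{k-1}-1$ gaps of depth at least $c4^{-k}$. Dividing $g$ by $1+\eta$ restores the bound on the norm and only changes $c$. Choosing the largest $k$ with $c4^{-k}\ge\varepsilon$ proves the claim.

*Part iii), funds.* Let $N=\lfloor\pi/(48\sqrt\varepsilon)\rfloor$ and $\psi_i=\pi/6+8i\sqrt\varepsilon$ for $i=1,\dots,N$, so that $\psi_i\in[\pi/6,\pi/3]$. On $\mathbb R\times\mathbb R^N$, let $e$ be the first co-ordinate vector and put
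$$f(t,y)=\sum_i y_i^2\,(t\cos\psi_i+y_i\sin\psi_i).$$
For a unit vector $w=(\cos\theta,v\sin\theta)$, with $|v|=1$ and $0\le\theta\le\pi$,
$$f(w)\le\Sigma\,\sin^2\theta,\qquad\Sigma=\sum_iv_i^2\cos(\theta-\psi_i)\le1.\tag{10}$$
Thus $\|f\|\le1$. Let $u^j$ be the portfolio with $\theta=\psi_j$ and $v$ equal to the $j$-th co-ordinate vector. It has skewness $\sin^2\psi_j$, and by (10) it is efficient.

Suppose that $W$ $\varepsilon$-spans, and let $w\in W$ correspond to $u^j$. Its mean and skewness are positive, so we may rescale it to unit length. Then
$$\theta\le\psi_j,\qquad\Sigma\sin^2\theta\ge\sin^2\psi_j-\varepsilon .$$
This has two consequences. First, $1-\Sigma\le4\varepsilon$, because $\sin^2\psi_j\ge1/4$. Second,
$$\varepsilon\ge\sin^2\psi_j-\sin^2\theta=\sin(\psi_j+\theta)\sin(\psi_j-\theta)\ge(\psi_j-\theta)/\pi .$$
For small $\varepsilon$ it follows that $|\theta-\psi_i|\ge7\sqrt\varepsilon$ whenever $i\neq j$. Since $1-\cos y\ge y^2/5$ for $|y|\le\pi$,
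$$\tfrac{49}5\,\varepsilon\,(1-v_j^2)\le1-\Sigma\le4\varepsilon,$$
and so $v_j^2\ge1/2$.

Let $P$ be the orthogonal projector of $\mathbb R^N$ onto the image of $W$ under $(t,y)\mapsto y$. That image contains $v$, so $P_{jj}\ge v_j^2\ge1/2$. This holds for every $j$, whence $\dim W\ge\operatorname{tr}P\ge N/2$. $\square$

## 6. Conclusions

The two-piece efficient set drawn by Athayde and Flôres (2001) is the first case of an exponential phenomenon. The largest number of pieces is $2^{\Theta(n)}$, and no assumption on means and covariances alone can reduce this order. In particular, the directions between the Markowitz line and the highest skewness line need not all be efficient, as they are in the description of their section five. Any method that lists the pieces one by one needs exponentially many steps in the worst case.

At a finite precision the situation is much better. When coefficients of skewness are bounded, a menu of order $\varepsilon^{-1/2}$ funds serves all three-moments investors to within $\varepsilon$, however many assets there are. Each investor holds only one fund from the menu besides the Markowitz portfolio and the riskless asset. This is an existence statement, since constructing the menu still requires the global maximisations in (1).

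Two questions remain. We have not determined the base of the exponential growth, which lies between $\sqrt2$ and $2$. Nor do we know the least number of assets that can produce order $\varepsilon^{-1/2}$ gaps of depth $\varepsilon$. Theorem 1 shows that it is at least of order $\log(1/\varepsilon)$, and Theorem 2 that it is at most of order $\log^2(1/\varepsilon)$.

## Appendix

**Proof of the Counting Lemma in section 2:**

The hypothesis survives small changes in $f$, so we may perturb the form. The forms whose gradient vanishes at a non-zero point lie in the discriminant hypersurface, whose complement is open and dense. By Sard's theorem, adding $(b'u)|u|^2$ gives a Morse function on the sphere for almost every $b$. We may therefore assume that all stationary points on the sphere are non-degenerate, and that $\nabla f(u)\ne0$ for $u\neq0$.

At a stationary point, $\nabla f(u)=\lambda u$ with $\lambda\neq0$. The vector $y=u/\lambda$ solves the $n$ quadratic equations
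$$\nabla f(y)-y=0,\tag{A.1}$$
and it determines the pair $\pm u$. The Jacobian of (A.1) at $y$ is the symmetric matrix $\lambda^{-1}D^2f(u)-I$. It has eigenvalue $1$ along $u$. On $u^\perp$ it is $\lambda^{-1}$ times the Hessian of $f$ on the sphere, so it is non-singular.

By Bézout's theorem, (A.1) has at most $2^n$ non-singular solutions, and the origin is one of them. There are thus at most $2(2^n-1)$ stationary points.

Let $c_i$ be the number of stationary points of index $i$, for $0\le i\le n-1$. Each of the $N$ open sets contains a local maximum, so $c_{n-1}\ge N$. As $f$ is odd, $c_i=c_{n-1-i}$. As the sphere is connected, the Morse inequalities give $c_1\ge c_0-1$ (Milnor, 1963). For $n\ge4$ the indices $0$, $1$, $n-2$ and $n-1$ are distinct. Therefore
$$4N-2\le c_0+c_1+c_{n-2}+c_{n-1}\le2^{n+1}-2,$$
and $N\le2^{n-1}$. $\square$
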